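# A Sharp Computational Threshold for Rare-Event Simulation with High-Dimensional Markov Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling for a Markov random walk usually starts from an eigenfunction or from the solution of a Poisson equation. In general neither can be computed when the latent process has many interacting components. We ask how far into the tail efficient simulation remains possible. Our latent process has $d$ bounded components on a directed network of bounded degree, each with $O(e^{\gamma r})$ ancestors $r$ steps back. The observed sum $S_n$ adds bounded Lipschitz contributions and has a nondegenerate noise component. Suppose that perturbations contract along every path at rate $\lambda$, and let $1/2\le\alpha\le1$. If $\alpha<1/2+\lambda/\gamma$, then tail probabilities at deviations up to a small multiple of $nd^\alpha$ can be estimated to relative error $\varepsilon$ in time polynomial in $n$, $d$ and $1/\varepsilon$. If $\alpha>1/2+\lambda/\gamma$, the same problem is NP-hard. If contraction holds only in mean, with $\lambda>\gamma$, we sample every sufficiently small exponential tilt exactly in expected time $O(nd)$. A tail probability $p$ at a deviation up to a small multiple of $nd$ then costs $O(nd(1+\log(1/p))/\varepsilon^2)$. We give applications to epidemics and financial systems on networks.

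## 1. Introduction

Many latent processes consist of a large number of interacting parts. The infection status of a population and the distress levels of a banking system are two examples. The event of interest is typically that an aggregate, such as total days of illness or total loss, exceeds a high level. Plain Monte Carlo copes with the dimension of such models, but its cost is inversely proportional to the probability of the event.

Classical importance sampling copes with the rarity. For a Markov random walk it tilts the dynamics by a principal eigenfunction (Collamore 2002, Dupuis and Wang 2005). Fuh, Jia and Kou (2023) observe that this eigenfunction is seldom available. For moderate deviations they replace it by a *link function* obtained from a Poisson equation. Their efficiency results concern a fixed chain as the horizon grows. They point out that the Poisson equation is itself hard to solve in high dimension, and they suggest learned link functions as a direction for further work.

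This paper studies the question behind that program: **for which deviations of a high-dimensional Markov random walk does any efficient simulation method exist?** We count all computation, including the work spent on finding a change of measure.

**Motivation and Our Contribution.** One might expect moderate deviations of a stable system to be easy, since they require only a vanishing tilt. This is false, and the correct boundary is explicit.

We consider $d$ bounded components on a network of bounded degree, with a nondegenerate observed sum. Two rates matter. The rate $\gamma$ governs the growth of the set of ancestors of a component, and the rate $\lambda$ governs the decay of a perturbation. There are two main results.

First, under pathwise contraction, Theorem 1 identifies the critical exponent
$$\alpha_*=\frac12+\frac{\lambda}{\gamma}.$$
For $1/2\le\alpha\le1$, deviations up to a small multiple of $nd^\alpha$ are tractable in polynomial time when $\alpha<\alpha_*$, and NP-hard when $\alpha>\alpha_*$. If $\gamma<2\lambda$, the tractable range reaches into the large deviation regime. If $\gamma>2\lambda$, it ends strictly inside the moderate deviation regime. Beyond it, unless $\mathrm{NP}=\mathrm{RP}$, no method of choosing or learning link functions has both polynomial cost and polynomial relative variance on the whole class.

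Second, Theorem 2 assumes contraction only in mean, with $\lambda>\gamma$. On networks of polynomial growth, any $\lambda>0$ will do. Every sufficiently small exponential tilt can then be sampled exactly at a constant multiple of the cost of one plain path, without solving any equation. The resulting tail estimator has the best possible order of cost among methods that access the noise only by sampling it.

**Comparison to Particle and Path Sampling Methods.** Particle methods also avoid the eigenfunction (Del Moral and Garnier 2005, Chan and Lai 2011). Even for independent components, however, their one-step weights at tilt $\theta$ have relative second moment $\exp(\Theta(\theta^2d))$. This stays bounded only up to the exponent $\alpha=1/2$. Localized particle filters remove the dependence on dimension at the price of a bias (Rebeschini and van Handel 2015). Sun, Moody and Barthel (2026) propose cluster updates for conditioned trajectories on networks. We know of no earlier polynomial bound for the class studied here, and of no earlier sharp hardness result for it.

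**Comparison to Approximate Counting.** Cluster expansions approximate partition functions with weak local interactions (Helmuth, Perkins and Regts 2020). The work closest to Theorem 1 is Barvinok (2024). He considers sums of Lipschitz terms, each depending on at most $r$ independent variables, with each variable in at most $c$ terms. He proves that the moment generating function has no zeros within radius $1/(3c\sqrt{r-1})$, and obtains polynomial-time approximation for fixed $r$ and $c$.

We borrow from him the induction on the number of variables and the idea of gaining a square root. In our setting a single term can depend on an unbounded number of variables. We therefore replace zero-freeness by a bound on influences in a norm that weights time exponentially. This yields spectral independence in the sense of Anari, Liu and Oveis Gharan (2020). A related square-summability threshold is known for uniqueness of chains with infinite memory (Johansson and Öberg 2003, Berger, Hoffman and Sidoravicius 2018). Encoding a cut problem in the phases of a gadget follows Sly (2010).

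Theorem 2 combines three existing ideas: lazy recursive sampling (Anand and Jerrum 2022), branching representations of nonlinear equations (Henry-Labordère et al. 2019), and a Bernoulli factory (Huber 2016). Anand and Jerrum assume finitely many spin values and strong spatial mixing of the target law. Our hypotheses concern only the untilted dynamics, which need not have densities or be irreducible.

## 2. Basic Setting and Review of Exponential Tilting

### 2.1. Markov random walks on a network

There are $d$ sites, and site $i$ has a set $\mathcal N(i)$ of inputs. Each site takes values in a Polish metric space $(\mathcal X,\rho)$ of diameter at most 1. From a given initial state, the latent and observed processes are
$$X_{t,i}=F_i\big(X_{t-1,\mathcal N(i)},U_{t,i}\big),\qquad S_n=\sum_{t=1}^n\sum_{i=1}^d f_i(X_{t,i}).$$
The noises $U_{t,i}\sim\nu_i$ are independent, the maps $F_i$ are measurable, and each $f_i$ is 1-Lipschitz with $|f_i|\le1$. Write $S=S_n$ and $N=nd$. The target is
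$$p=\mathbb P(S\ge b).$$

Let $B_r(i)$ be the set of sites from which $i$ is reached in exactly $r$ input-to-output steps. Let $O_r(i)$ be the set of sites reached from $i$ in exactly $r$ steps. A pair $(t,i)$ with $1\le t\le n$ is a *node* in *layer* $t$. Its *cone* is $\{(s,j):1\le s\le t,\ j\in B_{t-s}(i)\}$. The state at a node depends only on the noises in its cone.

Fix $K\ge2$ and $\lambda,\gamma>0$.

**Assumption 1 (growth).** Each site has at most $K$ inputs and is an input of at most $K$ sites. Moreover, $|B_r(i)|\le Ke^{\gamma r}$ for all $i$ and $r$.

Run two copies $X,X'$ with the same noise, from arbitrary initial states that differ at one site. Put $D_t=\sum_j\rho(X_{t,j},X'_{t,j})$.

**Assumption 2P (pathwise contraction).** $D_t\le Ke^{-\lambda t}D_0$ for all $t$ and all values of the noise.

**Assumption 2M (mean contraction).** $D_1\le KD_0$ for all values of the noise, and $\mathbb ED_t\le Ke^{-\lambda t}D_0$ for all $t$.

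Assumption 2P implies Assumption 2M. By the triangle inequality, both extend to any pair of initial states.

**Assumption 3 (nondegeneracy).** There are a $\sigma$-field $\mathcal G$ and a decomposition $S=S^{(0)}+\sum_j\xi_j$, with at most $N$ terms $\xi_j$, such that:

- $S^{(0)}$ is $\mathcal G$-measurable;
- the $\xi_j$ are conditionally independent given $\mathcal G$, and $|\xi_j|\le K$;
- $\sum_j\operatorname{Var}(\xi_j\mid\mathcal G)\ge N/K$ with probability at least $1-e^{-N/K}$.

Independent observation noise gives Assumption 3, and Section 5 has other examples. The algorithms need to know neither this decomposition nor $\mathbb ES$.

For upper bounds we charge one unit for a noise draw, a uniform draw, an evaluation of $F_i$, $f_i$ or $\rho$, an elementary real operation, or a table lookup. The hardness result uses the Turing model and instances with rational data.

### 2.2. Exponential tilting and link functions

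Let $\Lambda(\theta)=\log\mathbb Ee^{\theta S}$, and define the tilted law of the noises by $d\mathbb P_\theta/d\mathbb P=e^{\theta S-\Lambda(\theta)}$.

Order the nodes lexicographically, with time first. A *history* up to node $v$ assigns a state to each node $w\le v$. For such a history $x$, put
$$h_v(x)=\mathbb E\exp\Big(\theta\sum_{w>v}f_w(X_w)\Big),$$
where the process continues from $x$ with fresh noise. Here $f_w$, $F_w$ and $\nu_w$ belong to the site of $w$.

Under $\mathbb P_\theta$, given the history $x$ before $w$, the noise at $w$ has a density with respect to $\nu_w$ proportional to
$$e^{\theta f_w(z)}h_w(x,z),\qquad z=F_w(x,u).\tag{1}$$
Thus $\log h_w$ supplies the exact link function. It is the finite-horizon version of the logarithm of the eigenfunction. Its derivative at $\theta=0$ corresponds to the Poisson link of Fuh, Jia and Kou (2023). We compute neither function.

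## 3. The Tractable Range of Deviations

**Theorem 1.** *Let $1/2\le\alpha\le1$.*

*(a) Suppose $\alpha<1/2+\lambda/\gamma$. There are $c,C>0$, depending only on $K,\lambda,\gamma,\alpha$, with the following property. Under Assumptions 1, 2P and 3, if $N\ge C$ and*
$$0\le b-\mathbb ES\le c\,nd^\alpha,\tag{2}$$
*then for each $\varepsilon\in(0,1)$ one can compute $\hat p$ with $\Pr(|\hat p-p|\le\varepsilon p)\ge3/4$ at cost at most $CN^{9/2}\varepsilon^{-2}\log(2/\varepsilon)$.*

*(b) Suppose $\alpha>1/2+\lambda/\gamma$ and $K\ge8e^{\lambda+\gamma}$. There is $\delta>0$ such that, for every $c>0$, it is NP-hard to approximate $p$ within a factor $\exp(d^\delta)$ on instances satisfying Assumptions 1, 2P, 3 and (2).*

In terms of probabilities, part (a) covers every $b\ge\mathbb ES$ with $p\ge\exp(-c'nd^{2\alpha-1})$, for some $c'>0$. The instances in part (b) have piecewise linear dynamics driven by fair coins. They satisfy $\sqrt N\ll b-\mathbb ES\ll N$.

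The exponent has a simple explanation. A group of $R$ noises can be averaged in $\gamma^{-1}\log R$ steps, and its influence shrinks by $R^{-\lambda/\gamma}$ on the way. The group sum fluctuates by $\sqrt R$ with probability bounded away from zero. A tilt therefore starts to select among these fluctuations when $\theta R^{1/2-\lambda/\gamma}$ exceeds one. Taking $R$ close to $d$ and $\theta=d^{\alpha-1}$ gives $\alpha_*$.

### 3.1. A two-stage algorithm

Both of our upper bounds reduce estimation to sampling from $\mathbb P_\theta$. The first stage finds the tilt. The second estimates the unknown normalizing constant by a telescoping product, as in Jerrum and Sinclair (1993).

**Algorithm 1.** Given a bound $\theta_*$ on the tilt, put $\theta_j=j/\sqrt N$ and $j_{\max}=\max(0,\lfloor\theta_*\sqrt N\rfloor-1)$.

*Stage 1.* For $j=0,1,\dots$, draw one path from $\mathbb P_{\theta_j}$. Stop at the first index $J$ for which the path has $S\ge b$, or at $J=j_{\max}$.

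*Stage 2.* Estimate each expectation in
$$p=\Big(\prod_{j<J}\mathbb E_{\theta_j}e^{S/\sqrt N}\Big)\,\mathbb E_{\theta_J}\big[e^{-\theta_JS}\mathbf 1\{S\ge b\}\big]\tag{3}$$
by an average over $\lceil C_2(1+J)/\varepsilon^2\rceil$ fresh paths. Return the product.

**Proposition 1.** *Let Assumption 3 hold and $0<\theta_*\le1/(4K)$. Suppose $\operatorname{Var}_\theta S\le C_1N$ for $0\le\theta\le\theta_*$. There are $c,c',C,C_2>0$, depending only on $K$ and $C_1$, such that the following holds when $N\ge C$ and $0\le b-\mathbb ES\le c\theta_*N$.*

*Algorithm 1 is unbiased and has relative error at most $\varepsilon$ with probability at least $4/5$. It uses at most $CN/\varepsilon^2$ paths, and at most $C(1+\log(1/p))/\varepsilon^2$ in expectation. The stated range contains every $b\ge\mathbb ES$ with $p\ge\exp(-c'\theta_*^2N)$.*

### 3.2. Sampling the tilted law

In this subsection assume 1 and 2P, with $1/2\le\alpha\le1$ and $\alpha<\alpha_*$. Choose $\eta$ with $\gamma(\alpha-1/2)<\eta<\lambda$, and give the node $v=(t,i)$ the weight $\omega_v=e^{\eta t}$. For a bounded function $\Phi$ of the noises, define
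$$\|\Phi\|=\max_v\frac{\operatorname{osc}_v\Phi}{\omega_v},$$
where $\operatorname{osc}_v\Phi$ is the supremum of the changes obtained by altering only the noise at $v$.

Let $H$ be a bounded function of the noises on a set $\mathcal W$ of nodes. Call $H$ *admissible* if, for every $v=(t,i)\in\mathcal W$ and all values $u,u'$ at $v$,
$$H(u',\cdot)-H(u,\cdot)=\sum_{r=0}^{n-t}\sum_{k\in O_r(i)}G_{r,k},\qquad \sum_k|G_{r,k}|\le Ke^{-\lambda r},\tag{4}$$
where $G_{r,k}$ depends only on noises in the cone of $(t+r,k)$.

By Assumption 2P, $S$ is admissible: take $G_{r,k}$ to be the change in $f_k(X_{t+r,k})$. Admissibility is preserved by fixing coordinates and by convex combinations.

**Lemma 1.** *There is $c_0=c_0(K,\lambda,\gamma,\alpha)>0$ such that the following holds for $|\theta|\le c_0d^{\alpha-1}$. If $H$ is admissible and $\mu$ is proportional to $e^{\theta H}\prod_{w\in\mathcal W}\nu_w$, then for every bounded $\Phi$ and every $v\in\mathcal W$,*
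$$\operatorname{osc}_v\,\mathbb E_\mu[\Phi\mid U_v]\le\tfrac32\,\omega_v\|\Phi\|.$$

We sample by the following Metropolis chain. Choose a node $v$ uniformly, propose a fresh noise from $\nu_v$, and recompute the path. Accept with probability $\frac12\min(1,e^{\theta\Delta S})$, where $\Delta S$ is the change in $S$.

**Proposition 2.** *After decreasing $c_0$, for $|\theta|\le c_0d^{\alpha-1}$ we have $\operatorname{Var}_\theta S\le CN$, and the Metropolis chain has spectral gap at least $(4e^2N^{3/2})^{-1}$.*

All proofs are in E-Companion EC.2.

## 4. Exact Sampling of the Link Function

When $\lambda>\gamma$, a weaker contraction hypothesis gives a much faster algorithm.

**Theorem 2.** *Let Assumptions 1 and 2M hold with $\lambda>\gamma$. There are $\theta_0,c,C>0$, depending only on $K,\lambda,\gamma$, such that:*

*(a) For $|\theta|\le\theta_0$, one can sample exactly from $\mathbb P_\theta$ at expected cost at most $CN$. Also $\operatorname{Var}_\theta S\le CN$.*

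*(b) If in addition Assumption 3 holds, $N\ge C$ and $0\le b-\mathbb ES\le cN$, then Algorithm 1 is unbiased and has relative error at most $\varepsilon$ with probability at least $4/5$. Its expected cost is at most $CN(1+\log(1/p))/\varepsilon^2$.*

**Proposition 3.** *Let $S$ be a sum of $N$ independent Bernoulli noises whose parameter is accessible only through draws. Let $b=N/2+\Delta$ with $\sqrt N\le\Delta\le N/8$, and let $\varepsilon\le1/4$. Suppose an algorithm attains relative error $\varepsilon$ with probability at least $3/4$ for every parameter in $[\frac12,\frac12+\frac{\Delta}{2N}]$. Then at parameter $\frac12$ it needs $\Omega(N(1+\log(1/p))/\varepsilon^2)$ draws in expectation.*

The sampler represents ratios of the link function by random signs. We use the following result.

**Bernoulli factory** (Huber 2016, Theorem 1, with slack $1/2$). *Given $C'>1$ and independent coins of unknown bias $q\le1/(2C')$, one can generate a coin of bias $C'q$ from an expected number of at most $19C'$ input coins.* His algorithm performs $O(1)$ further operations per input coin.

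Fix $\kappa\in(\gamma,\lambda)$. Choose an integer $T\ge1$ such that $e_T:=Ke^{-\lambda T}$ satisfies $e_Te^{\kappa T}\le1/608$. Put
$$M=TK^T,\quad \Gamma=\sum_{r\ge0}Ke^{(\gamma-\kappa)r},\quad A=3040M^2\Gamma e^{\kappa T},\quad a=\frac1{10A},\quad\theta_0=\frac a{16M}.$$
Fix also a reference state $o\in\mathcal X$.

There are three mutually recursive procedures. Step samples from (1). Ratio takes histories $x,y$ up to a node $v$ that differ at exactly one node of the layer of $v$, by a distance $\rho_0>0$. It returns $\zeta\in\{-1,0,1\}$ with
$$h_v(y)/h_v(x)=1+a\rho_0\,\mathbb E\zeta.\tag{5}$$
Draw provides the coins used by Ratio.

**Algorithm 2.** Apply Step to all nodes in order.

*Step$(w,x)$.* Repeat the following trial until acceptance. Draw $u\sim\nu_w$ and a uniform $\vartheta\in[0,1]$, and put $z=F_w(x,u)$. If $\vartheta\le1-5a$, accept. Otherwise obtain $\zeta$ from Ratio$(w,(x,o),(x,z))$, with $\zeta=0$ if $z=o$, and accept if
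$$\vartheta\le\frac{e^{\theta f_w(z)}\,(1+a\rho(o,z)\zeta)}{1+3a}.\tag{6}$$

*Ratio$(v,x,y)$.* If $v$ is in layer $n$, return 0. Otherwise choose a uniform sign $s$. Let $\xi$ denote the output of Draw$(v,x,y)$. From independent Draws, use the factory to produce a coin of bias $8M\Pr(\xi=s)$. Return $s$ times this coin.

*Draw$(v,x,y)$.* Let $v$ lie in layer $t$, put $t'=\min(t+T,n)$, and let $v'$ be the last node of layer $t'$.

1. Extend $x$ up to $v'$ by Step, obtaining a *virtual continuation* $X$. Apply the same noises to $y$, obtaining $X'$.
2. Put $W=\exp\big(\theta\sum_{v<w\le v'}[f_w(X'_w)-f_w(X_w)]\big)$. Put $\rho_j=\rho(X_{t',j},X'_{t',j})$ if $t'<n$, and $\rho_j=0$ otherwise.
3. Change layer $t'$ of $X$ into that of $X'$ one site at a time. For $\rho_j>0$, let $\zeta_j$ denote an independent call of Ratio at $v'$ for the change at site $j$. These calls are made only if selected in step 4.
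4. Put $Z_0=4aM\rho_0$. With probability $|W-1|/Z_0$, return the sign of $W-1$. For each nonempty set $\mathcal J$ of sites, return $\prod_{j\in\mathcal J}\zeta_j$ with probability $W\prod_{j\in\mathcal J}(a\rho_j)/Z_0$. With the remaining probability, return 0.

Virtual continuations are evaluated lazily: a Step is executed only when its node is first needed.

To first order, $W-1$ is $\theta$ times the difference in reward along two coupled paths. Such differences represent increments of the Poisson solution (Douc et al. 2022). The recursion continues that representation and adds all higher-order corrections.

## 5. Two Applications

### 5.1. Cumulative burden in a network epidemic

Individuals occupy an undirected graph whose balls of radius $r$ have at most $K_0(1+r)^{D}$ vertices. In each period an individual is infected from outside with probability $\iota\in(0,1)$. Each infected individual also passes the infection to each neighbor, and to itself, with given probabilities at most $\bar\beta<1$. All these events are independent. An individual who receives no infection is susceptible in the next period. Let $S_n$ count infected person-periods.

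**Corollary 1.** *Both parts of Theorem 2 apply, with constants depending only on $K_0,D,\iota,\bar\beta$.*

Transmission need not be weak. The reproduction number may exceed one.

### 5.2. Systemic risk in a financial network

In the first model, each institution is exposed to at most $k\ge2$ others, and at most $K_0$ institutions are exposed to it. Distress follows
$$L_{t,i}=\min\Big\{1,\ U_{t,i}+\sum_ja_{ij}(L_{t-1,j}-\ell_j)^+\Big\}.$$
Here $U_{t,i}\ge0$, $\ell_j$ is a capital buffer, $a_{ij}\ge0$, and $\sum_ia_{ij}\le q<1$. There are also independent idiosyncratic losses $U'_{t,i}\in[0,1]$ with variance bounded below. Put $S_n=\frac12\sum_{t,i}(L_{t,i}+U'_{t,i})$.

The second model is a capped network GARCH process on a graph of polynomial growth:
$$\sigma^2_{t,i}=\min\Big\{\bar\sigma^2,\ a_0+\sum_j\big(a_{ij}y_{t-1,j}^2+a'_{ij}\sigma^2_{t-1,j}\big)\Big\},\qquad y_{t,i}=\sigma_{t,i}U_{t,i}.$$
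Here $0<a_0\le\bar\sigma^2$, the coefficients are nonnegative, and $\sum_i(a_{ij}+a'_{ij})\le q<1$. The innovations are i.i.d., bounded and symmetric, with variance one. Let $S_n$ be a suitably scaled sum of all returns.

**Corollary 2.** *In the first model, Theorem 1(a) applies to every $\alpha\in[\frac12,1]$ with $\alpha<\frac12+\frac{\log(1/q)}{\log k}$. In particular, $\alpha=1$ is allowed when $q\sqrt k<1$. Theorem 2 applies to the first model when $qk<1$, and to the second model for every $q<1$.*

The weighted paths used for the last factor of (3) also estimate $\mathbb P(\mathcal E\mid S\ge b)$ with additive error of order $\varepsilon$, for any event $\mathcal E$ that can be read from a path. This is the conditional probability needed for CoVaR given aggregate distress.

## 6. Some Remarks

The threshold is proved sharp under pathwise contraction, and the case $\alpha=\alpha_*$ is left open. Under mean contraction the hardness result still applies, but our algorithm requires $\lambda>\gamma$. We do not know whether the exponent $\alpha_*$ is attainable in that larger class.

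When $\alpha=1$, some restriction on $c$ in (2) is unavoidable; see the end of EC.2.4. States and local increments are bounded throughout, so the uncapped Heston and VAR-GARCH models of Fuh, Jia and Kou (2023) are not covered. The constants in Section 4 are very conservative, and we make no claim about numerical performance.

---

# Electronic Companion

Constants $c,C$ may change from line to line. They never depend on $n$, $d$, $b$ or $\varepsilon$.

## EC.1. Verification of Regularity Conditions

On a graph of polynomial growth, Assumption 1 holds for every $\gamma>0$ with a suitable $K$.

**Epidemic model.** Use the discrete metric, so that $D_1\le KD_0$ by bounded degree. Two initial states that differ only at $i$ are ordered, and the dynamics preserves the order.

The copies can differ at $(t,j)$ only if a path of successful transmission events joins $(0,i)$ to $(t,j)$. Condition on all transmission events and fix one such path. An outside infection at any of its $t$ nodes infects $(t,j)$ in both copies. Hence $\mathbb ED_t\le K_0(1+t)^D(1-\iota)^t$. Assumption 2M follows for any $\lambda<-\log(1-\iota)$, and we choose $\gamma<\lambda$.

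All local transition probabilities lie in $[\delta_0,1-\delta_0]$ for a constant $\delta_0>0$. Join two nodes if they occur in a common factor of the path probability. This graph has bounded degree, so it has an independent set of at least $cN$ nodes. Given all other states, the states at these nodes are independent Bernoulli variables with parameters bounded away from 0 and 1. This gives Assumption 3.

**Distress model.** Take the local state $(L,U')$ with half the $\ell^1$ metric. The column sum condition gives $D_t\le q^tD_0$, and $|B_r(i)|\le k^r$. So we may take $\lambda=\log(1/q)$ and $\gamma=\log k$. For Assumption 3, condition on all $U_{t,i}$.

**GARCH model.** The local state $(\sigma^2,y)$ lies in a compact rectangle, which we give a scaled $\ell^1$ metric. The update is Lipschitz because $\sigma^2\ge a_0$ and the innovations are bounded. For $t\ge1$, the differences between the two copies satisfy
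$$|\Delta\sigma^2_{t+1,i}|\le\sum_j(a_{ij}U_{t,j}^2+a'_{ij})\,|\Delta\sigma^2_{t,j}|,\qquad|\Delta y_{t,i}|\le C|\Delta\sigma^2_{t,i}|.$$
Since $U_{t,j}$ is independent of $\Delta\sigma^2_{t,j}$, we get $\mathbb ED_t\le Cq^tD_0$.

For Assumption 3, condition on all $|U_{t,i}|$. This fixes the volatilities and leaves independent signs. The conditional variance of $S$ is at least $c\sum U_{t,i}^2$. By Hoeffding's inequality, this exceeds $cN/2$ with probability at least $1-e^{-c'N}$. ∎

## EC.2. Proofs

### EC.2.1. Proof of Proposition 1

*Variance from below.* Let $0\le\theta\le\theta_*$. Since $d\mathbb P_\theta/d\mathbb P\le e^{2\theta N}$, the event in Assumption 3 has $\mathbb P_\theta$-probability at least $\pi_0:=1-e^{-1/(2K)}$.

Under $\mathbb P_\theta$ the $\xi_j$ remain conditionally independent. Each has conditional density at least $e^{-2\theta K}\ge1/2$ relative to its original conditional law. On that event, therefore,
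$$N/(2K)\le\operatorname{Var}_\theta(S\mid\mathcal G)\le K^2N.$$
It follows that $c_1N\le\Lambda''\le C_1N$ on $[0,\theta_*]$, with $c_1=\pi_0/(2K)$.

*A local bound.* Fix $A_0$ and suppose $|\Lambda'(\theta)-b|\le A_0\sqrt N$. By Chebyshev's inequality, with $\mathbb P_\theta$-probability at least $\pi_0/2$ the preceding event holds and $|\mathbb E_\theta[S\mid\mathcal G]-b|\le C\sqrt N$.

Apply the Berry–Esseen theorem for independent summands conditionally on $\mathcal G$. Its error is at most $C/\sqrt N$, because the summands are bounded. So for $w\le\sqrt N$, the conditional probability of $[b,b+w]$ is at least $(cw-C)/\sqrt N$. Hence there is a constant $w_0$ such that
$$\mathbb P_\theta(b\le S\le b+w)\ge cw/\sqrt N\qquad\text{for }w_0\le w\le\sqrt N.\tag{7}$$
We require $N\ge w_0^2$.

*Stage 1.* If $0\le b-\mathbb ES\le c_1\theta_*N/2$, there is $\theta_b\le\theta_*/2$ with $\Lambda'(\theta_b)=b$. Put $j_*=\theta_b\sqrt N$, and note that $j_{\max}\ge j_*-2$.

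We have $|\Lambda'(\theta_j)-b|\ge c_1\sqrt N|j-j_*|$. So the sample at index $j$ falls on the opposite side of $b$ from its mean with probability at most $C/(j-j_*)^2$. Summing over $j$ gives $|J-j_*|\le C_3$ with probability at least $9/10$, for a constant $C_3$. Beyond $j_*+C_3$ each trial stops with probability at least $1/2$. Thus $\mathbb E(1+J)^2\le C(1+j_*)^2$.

Chernoff's bound gives
$$\log(1/p)\ge\theta_bb-\Lambda(\theta_b)=\int_0^{\theta_b}\theta\Lambda''(\theta)\,d\theta\ge c_1j_*^2/2.\tag{8}$$
Together with $J\le\sqrt N$, this proves both bounds on the number of paths. At the right endpoint of the range of $b$ we have $\theta_b\ge c_1\theta_*/(2C_1)$. So (8) and the monotonicity of $p$ in $b$ prove the last assertion of the proposition.

*Stage 2.* Given $J$, the averages are independent and unbiased, so their product is unbiased. Suppose $|J-j_*|\le C_3$. A single sample for a factor $j<J$ has relative second moment
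$$\exp\{\Lambda(\theta_{j+2})-2\Lambda(\theta_{j+1})+\Lambda(\theta_j)\}\le e^{C_1}.$$

A sample for the last factor is a constant multiple of $Z=e^{-\theta_J(S-b)}\mathbf 1\{S\ge b\}\in[0,1]$. Apply (7) with $A_0=C_1C_3$ and $w=\max(w_0,\sqrt N/(1+J))$. Since $\theta_Jw\le w_0+1$, we obtain $\mathbb E_{\theta_J}Z\ge c/(1+J)$. The relative second moment of $Z$ is therefore at most $C(1+J)$.

With $k$ paths per factor, the product has relative variance at most
$$(1+e^{C_1}/k)^J\,(1+C(1+J)/k)-1.$$
This is at most $\varepsilon^2/10$ when $C_2$ is large. Chebyshev's inequality completes the proof. ∎

### EC.2.2. Proof of Lemma 1

We first bound the weights on a cone. Since
$$|B_m(k)|\le\min(Ke^{\gamma m},d)\le Ke^{(2\alpha-1)\gamma m}d^{2-2\alpha}$$
and $2\eta>(2\alpha-1)\gamma$, we have
$$\sum_{w\in\operatorname{cone}(s,k)}\omega_w^2\le\sum_{m\ge0}|B_m(k)|\,e^{2\eta(s-m)}\le\big(C_4d^{1-\alpha}e^{\eta s}\big)^2.\tag{9}$$

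We use induction on $|\mathcal W|$, simultaneously for all admissible $H$. The case $|\mathcal W|=1$ is immediate. Let $\|\Phi\|\le1$, and fix $v=(t,i)$ and two values $u,u'$.

For $0\le s\le1$, let $\mu_s$ be the measure on $\mathcal W\setminus\{v\}$ defined by the admissible function $(1-s)H(u,\cdot)+sH(u',\cdot)$. Put $\Psi=\Phi(u,\cdot)$. Differentiating $\mathbb E_{\mu_s}\Psi$ in $s$ gives
$$\big|\mathbb E_\mu[\Phi\mid U_v=u']-\mathbb E_\mu[\Phi\mid U_v=u]\big|\le\omega_v+|\theta|\int_0^1\sum_r\Big|\sum_k\operatorname{Cov}_{\mu_s}(\Psi,G_{r,k})\Big|\,ds.\tag{10}$$

Let $M_{r,k}$ be the $\mu_s$-conditional expectation of $\Psi-\mathbb E_{\mu_s}\Psi$, given the noises in the cone of $(t+r,k)$. Then
$$\operatorname{Cov}_{\mu_s}(\Psi,G_{r,k})=\mathbb E_{\mu_s}[M_{r,k}G_{r,k}].$$

Reveal the noises of this cone one at a time. At each stage, the conditional law comes from an admissible function of fewer than $|\mathcal W|$ variables. By the induction hypothesis, the martingale increment at $w$ has conditional range at most $\frac32\omega_w$. Hoeffding's lemma and (9) give
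$$\mathbb E_{\mu_s}e^{zM_{r,k}}\le e^{z^2\sigma_r^2/2}\quad(z\in\mathbb R),\qquad\sigma_r=C_4d^{1-\alpha}e^{\eta r}\omega_v.$$

There are at most $K^r$ values of $k$. The maximal inequality for sub-Gaussian variables, together with (4), yields
$$\Big|\sum_k\operatorname{Cov}_{\mu_s}(\Psi,G_{r,k})\Big|\le Ke^{-\lambda r}\,\mathbb E_{\mu_s}\max_k|M_{r,k}|\le Ke^{-\lambda r}\sigma_r\sqrt{2\log(2K^r)}.$$

Since $\eta<\lambda$, these bounds are summable in $r$. The right side of (10) is therefore at most $\omega_v(1+C|\theta|d^{1-\alpha})$, with $C$ independent of $\mathcal W$. Taking $c_0\le1/(2C)$ closes the induction. ∎

### EC.2.3. Proofs of Proposition 2 and Theorem 1(a)

By (4), $\operatorname{osc}_wS\le K_1:=K/(1-e^{-\lambda})$ for every $w$. Decrease $c_0$ so that $c_0\le1/(4K_1)$.

*Variance.* Reveal the noises in lexicographic order. When $v$ is reached, every unrevealed node has weight at least $\omega_v$. As a function of those noises, $S$ has seminorm at most $K_1/\omega_v$. By Lemma 1, the martingale increment at $v$ has range at most $\frac32K_1$. Hence $\operatorname{Var}_\theta S\le K_1^2N$.

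*Spectral independence.* The passage from a Lipschitz bound to a spectral bound is standard; compare Liu (2021). Let $\mu$ be as in Lemma 1. On the mean-zero subspace of $L^2(\mu)$, the operator
$$\mathcal A\Phi=\sum_v\mathbb E_\mu[\Phi\mid U_v]$$
is self-adjoint and nonnegative. Lemma 1 says that $\|\mathcal A\Phi\|\le\frac32\|\Phi\|$.

For bounded $\Phi$ of mean zero, it follows that $\sup|\mathcal A^k\Phi|\le(\sum_v\omega_v)(3/2)^k\|\Phi\|$ for all $k$. So the spectral measure of $\Phi$ is supported in $[0,3/2]$, and
$$\sum_v\operatorname{Var}_\mu\big(\mathbb E_\mu[\Phi\mid U_v]\big)\le\tfrac32\operatorname{Var}_\mu\Phi.\tag{11}$$

*Poincaré inequality.* We use an induction of the type introduced by Carlen, Carvalho and Loss (2003). Let $\operatorname{Var}_w$ denote the conditional variance given all coordinates except $w$. Let $P_m$ be the best constant in
$$\operatorname{Var}_\mu\Phi\le P_m\sum_w\mathbb E_\mu\operatorname{Var}_w\Phi$$
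over all measures of Lemma 1 with $m$ coordinates. Then $P_1=1$.

Sum the law of total variance over $v$, and apply (11) and the definition of $P_{m-1}$. This gives
$$(m-\tfrac32)\operatorname{Var}_\mu\Phi\le\sum_v\mathbb E_\mu\operatorname{Var}_\mu(\Phi\mid U_v)\le(m-1)P_{m-1}\sum_w\mathbb E_\mu\operatorname{Var}_w\Phi.$$
Therefore $P_N\le\prod_{j=1}^{N-1}\frac{2j}{2j-1}\le2\sqrt N$.

*The Metropolis chain.* The chain is lazy and reversible for $\mathbb P_\theta$. Since $|\theta|K_1\le1$, each proposal is accepted with probability at least $1/(2e)$. Also, the conditional law at $w$ has density at most $e$ relative to $\nu_w$. So the Dirichlet form is at least $(2e^2N)^{-1}\sum_w\mathbb E_\theta\operatorname{Var}_w\Phi$. This proves Proposition 2.

*Theorem 1(a).* Start the chain from $\mathbb P$. Since $d\mathbb P/d\mathbb P_\theta\le e^{2N}$, its total variation error after $k$ steps is at most $\exp\{N-k/(4e^2N^{3/2})\}$. Each step costs $O(N)$. An error $\delta_1$ therefore costs $O(N^{5/2}(N+\log(1/\delta_1)))$ per path.

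Apply Proposition 1 with $\theta_*=c_0d^{\alpha-1}$, using an independent run of the chain for each path. At most $CN/\varepsilon^2$ paths are used. With $\delta_1=\varepsilon^2/(20CN)$, the whole computation can be coupled to its exact version with failure probability at most $1/20$. The success probability is at least $4/5-1/20=3/4$, and the cost is as stated. ∎

### EC.2.4. Proof of Theorem 1(b)

Computing the maximum cut of a graph of maximum degree three is NP-hard (Yannakakis 1978). Let $G$ be such a graph, with $m$ vertices and maximum cut $k_*\le3m/2$. We may take $m$ large.

Increase $\lambda$ and decrease $\gamma$ slightly, so that $q=e^{-\lambda}$ and $g=\gamma/\log2$ are rational and still $\alpha>1/2+\lambda/\gamma$. Choose a rational $\beta$ with $1/2+\lambda/\gamma<\beta<\alpha$. Put $\epsilon_0=\beta-1/2-\lambda/\gamma>0$.

Let $r$ be the least positive integer for which $gr$ is an even integer and $R:=2^{gr}\ge m^{C_0}$. The constant $C_0$ is fixed below. Then $R=O(m^{C_0})$, $r=O(\log m)$ and $q^r=R^{-\lambda/\gamma}$.

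*The network.* Take $\mathcal X=[0,1]$, initial state zero, and horizon $n=r+2$. Below, $v$ ranges over the vertices of $G$ and $z$ over $\{0,1\}^{gr}$.

- A source site $(v,0,z)$ takes a fresh fair bit at each time.
- For $1\le s\le r$, the site $(v,s,z)$ takes $q$ times the average of its inputs $(v,s-1,z')$. Here $z'$ ranges over the strings that agree with $z$ outside positions $\lfloor g(s-1)\rfloor+1,\dots,\lfloor gs\rfloor$.
- For each edge $uv$ and each $z$, an edge site takes the value $|\chi(x_{u,r,z})-\chi(x_{v,r,z})|$. The map $\chi$ clips to the interval with center $q^r/2$ and length $q^r/\sqrt R$.

Let $d_0$ be the number of sites defined so far. Add $d_0$ isolated sites that take fresh fair bits. Set $f_i(x)=x$ on edge sites and isolated sites, and $f_i=0$ elsewhere. Then $d=2d_0$ and $mR\le d_0\le CmrR$. The instance has rational data and polynomial size.

*The assumptions.* All in-degrees and out-degrees are at most $\max(3,2e^\gamma)$, and $|B_j(i)|\le4e^{\gamma j}$.

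Each averaging step multiplies the $\ell^1$ size of a perturbation by at most $q$. The step into the edge sites multiplies it by at most 3, after which it disappears. So $D_t\le3q^{t-1}D_0$ for $t\ge1$.

The isolated sites contribute an independent variable $Z\sim\operatorname{Bin}(N_0,1/2)$ with $N_0=N/2$. Its variance is $N/8$. Hence Assumptions 1, 2P and 3 hold with the original $\lambda$, $\gamma$ and $K$.

*The contribution of the edge sites.* The sites $(v,r,z)$ are zero up to time $r$. At time $r+1$ they all equal $q^r\bar U_v$, where $\bar U_v$ is the mean of the $R$ source bits of $v$ drawn at time 1. Consequently $S=Z+Q$, where
$$Q=R\sum_{uv}\big|\chi(q^r\bar U_u)-\chi(q^r\bar U_v)\big|.$$

Put $A_1=q^r\sqrt R=R^{1/2-\lambda/\gamma}\ge1$. A convex function on a cube attains its maximum at a vertex, so $0\le Q\le A_1k_*$.

Fix a maximum cut. Suppose that $\bar U_v\ge\frac12+\frac1{2\sqrt R}$ on one side of it and $\bar U_v\le\frac12-\frac1{2\sqrt R}$ on the other. Then $Q=A_1k_*$. These $m$ events are independent. Each is a deviation of one standard deviation, so it has probability at least $1/10$ for large $R$ by the central limit theorem.

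With $p_k=\mathbb P(Z\ge b-A_1k)$, we conclude that
$$10^{-m}p_{k_*}\le p\le p_{k_*}.\tag{12}$$

*The threshold.* Take $b=N_0/2+\Delta$ with $\Delta=\lceil N_0R^{\beta-1}\rceil$. Since $1/2<\beta<1$, for large $m$ we have $3mA_1\le\Delta\le N_0/4$. Hence $\Delta/2\le b-\mathbb ES\le\Delta$. Moreover,
$$\frac{\Delta}{nd^\alpha}\le d^{1-\alpha}R^{\beta-1}\le(Cmr)^{1-\alpha}R^{\beta-\alpha}.$$
If $C_0$ is large, the right side tends to zero as $m\to\infty$. So (2) holds for any fixed $c>0$ and all large $m$.

*Recovering the cut.* For an integer $j$ with $(N_0+\Delta)/2\le j<N_0$,
$$\frac{\mathbb P(Z=j)}{\mathbb P(Z=j+1)}=\frac{j+1}{N_0-j}\ge\frac{N_0+\Delta}{N_0-\Delta}\ge e^{2\Delta/N_0}.$$
Summing gives the same lower bound for $\mathbb P(Z\ge j)/\mathbb P(Z\ge j+1)$. Thus, for $k+1\le3m/2$,
$$p_{k+1}/p_k\ge\exp(2\lfloor A_1\rfloor\Delta/N_0)\ge\exp(R^{\epsilon_0}).$$

Put $\delta=\epsilon_0/4$. For large $C_0$ and $m$, we have $d\le R^2$ and $R^{\epsilon_0}>2(m\log10+2d^\delta)$. By (12), an approximation of $p$ within a factor $\exp(d^\delta)$ is then compatible with exactly one value of $k_*$. The numbers $p_k$ are computable in polynomial time, so that value can be found. ∎

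The same construction with $r=0$ and $R=1$ makes $Q$ the size of a uniformly random cut. Then $\mathbb P(S\ge N_0+k)>0$ exactly when $k_*\ge k$. So unrestricted thresholds are NP-hard for all $\lambda$ and $\gamma$, as noted in Section 6.

### EC.2.5. Proof of Theorem 2

**Correctness.** First run Algorithm 2 without lazy evaluation. Ratio at $v$ calls procedures only at later nodes, and Step at $w$ calls only Ratio at $w$. We may therefore use backward induction on the nodes. In layer $n$, (5) holds with $\zeta=0$, because nodes of one layer do not read each other.

Suppose (5) holds at $w$. Since $|\theta|\le a\le1/12$, the right side of (6) lies in $[1-5a,1]$. The acceptance probability of $z$ is therefore its mean,
$$\pi_\theta(z)=\frac{e^{\theta f_w(z)}h_w(x,z)}{(1+3a)\,h_w(x,o)}\in[1-5a,1].\tag{13}$$
So Step samples from (1). The accepted noise has density at most $(1-5a)^{-1}$ relative to $\nu_w$. In expectation, Step makes at most 2 trials and at most $10a$ calls of Ratio.

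Now consider Draw at $v$, assuming that all procedures at later nodes are correct. Since $h_{v'}$ depends only on layer $t'$, a change of measure and a telescoping product give
$$\frac{h_v(y)}{h_v(x)}=\mathbb E\Big[W\,\frac{h_{v'}(X')}{h_{v'}(X)}\Big]=\mathbb E\Big[W\prod_j(1+a\rho_j\zeta_j)\Big].\tag{14}$$
The expectations here are over the virtual continuation and the independent calls.

Assumption 2M gives $D_s\le K^s\rho_0$. Hence $|\log W|\le|\theta|M\rho_0$ and $\sum_j\rho_j\le M\rho_0$. As $aM\le1/4$, we obtain
$$|W-1|\le2|\theta|M\rho_0,\qquad W\sum_{\mathcal J\ne\emptyset}|\mathcal J|\prod_{j\in\mathcal J}(a\rho_j)\le2a\sum_j\rho_j.\tag{15}$$
So the probabilities in step 4 of Draw sum to at most one. Expanding the product in (14) shows that
$$h_v(y)/h_v(x)=1+4aM\rho_0\,\mathbb E\xi.\tag{16}$$

Condition on the completed layer $t$. The sum $\sum_j\rho_j$ then depends on at most $K^T\cdot TK^T\le M^2$ noises. Each has conditional density at most $(1-5a)^{-1}$ given all earlier noises. Their joint density relative to the untilted product law is thus at most $(1-5a)^{-M^2}\le2$. Assumption 2M now gives $\mathbb E\sum_j\rho_j\le2e_T\rho_0$.

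By (15), the expected number of Ratio calls in step 4 is at most $e_T/M$. Also
$$\Pr(\xi\ne0)\le\frac{|\theta|}{2a}+\frac{e_T}M\le\frac1{16M}.$$
The factory therefore applies with $C'=8M$, and it uses at most $152M$ Draws in expectation. Its output satisfies $\mathbb E\zeta=4M\,\mathbb E\xi$. Together with (16), this proves (5). The same induction shows that all procedures terminate almost surely.

**Lazy evaluation.** Give each node of each virtual continuation an independent seed. This seed drives the Step at that node and everything nested inside it. The Step is executed when the node is first *visited*, and its noise and state are stored.

Suppose the two histories of a Draw differ at $(t,i)$. The Draw visits the cones of the nodes $(t+s,j)$ with $1\le s\le t'-t$ and $j\in O_s(i)$. There are at most $M$ such cones, and each is visited in lexicographic order.

These visits supply all the noises and inputs needed to compute $W$ and the $\rho_j$. Cones are closed under taking inputs, so the inputs of a node are ready when its Step runs. A visit to a node of an enclosing continuation is passed to that continuation. A Step at $w$ visits only earlier nodes of its own continuation, so no circular request occurs. With the same seeds, the lazy and full versions return the same output.

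**Cost.** Consider one Step of the real path, in layer $t_0$. Earlier layers are known, so cones are followed only down to layer $t_0$. The real path has depth 0. A continuation created from a history of depth $\ell$ has depth $\ell+1$.

A lookup at depth $\ell$ takes $O(\ell+1)$ operations. We count $2^\ell$ units of work for each of the following at depth $\ell$: a visit, a trial of Step, and the remaining arithmetic of a Draw, including its share of the factory. The true cost is at most a constant times this count. For a node $w$ in layer $t_w$, put
$$E_\ell(w)=2^\ell e^{\kappa(t_w-t_0)}.$$

Consider a procedure that receives a history of depth $\ell$. Define its *charge* as the sum of two parts:

- all its work, including the work in the continuations that it creates, directly or through nested calls;
- a price $3E_\ell(w)$ for each visit that it or a nested call makes to a node $w$ of the received history.

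The work of evaluating nodes of the received history is not included. The charge thus depends only on the procedure's own seeds and the values in that history.

We claim that, for every history and depth,
$$\mathbb E[\text{charge of Ratio at }v]\le AE_\ell(v),\qquad\mathbb E[\text{charge of Step at }w]\le3E_\ell(w).\tag{17}$$
We again use backward induction. The first bound at $w$ implies the second at $w$, because $2\cdot2^\ell+10aAE_\ell(w)\le3E_\ell(w)$.

For the first bound, consider a Draw at $v$. Let $\Pi$ be the sum of its arithmetic, the work and prices of its direct visits, and the charges of its Ratio calls in step 4. All of these are taken at depth $\ell+1$.

By Assumption 1, the sum of $E_{\ell+1}$ over one visited cone is at most $\Gamma e^{\kappa T}E_{\ell+1}(v)$. The Ratio calls use fresh seeds, and their expected number is at most $e_T/M$. Hence
$$\mathbb E\Pi\le2e^{\kappa T}\big(5M\Gamma+e_TA/M\big)E_\ell(v).$$

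Every evaluated node $w$ of the new continuation was visited at least once. Its price is therefore counted either in $\Pi$ or in the charge of another Step of this continuation. Visits to older nodes are priced there at $3E_{\ell+1}\ge3E_\ell$. It follows that
$$\text{charge of Draw}\le\Pi+\sum_w\mathbf 1\{w\text{ is evaluated}\}\,\big(\text{charge of Step at }w-3E_{\ell+1}(w)\big),$$
where the sum is over the finitely many nodes of the new continuation.

The seed of $w$ is not used before the first visit to $w$. So the indicator is determined by the other seeds. Those seeds also determine the history before $w$. By the induction hypothesis, each term of the sum has nonpositive mean. The expected charge of the Draw is thus at most $\mathbb E\Pi$.

Given the received history, the Draws of one Ratio call are independent and identically distributed. By Wald's identity, the expected charge of Ratio is at most
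$$152M\,\mathbb E\Pi\le\big(1520M^2\Gamma e^{\kappa T}+304e_Te^{\kappa T}A\big)E_\ell(v)\le AE_\ell(v).$$
This proves (17). Each of the $N$ real Steps has expected work at most 3, so the total expected cost is $O(N)$.

**Variance.** Fix a fully known pair of histories, and couple the lazy runs of Ratio at two values $\theta,\theta'\in[-\theta_0,\theta_0]$. The tilt enters only through the comparison (6) and the probabilities in step 4 of Draw.

Suppose the two runs have agreed so far. In (6), $\vartheta$ is uniform on an interval of length $5a$, and the two thresholds differ by at most $C|\theta-\theta'|$. In step 4, the two values of $W$ differ by at most $2|\theta-\theta'|M\rho_0$, and the factor $\rho_0$ cancels against $Z_0$. So each decision can be coupled to fail with probability at most $C|\theta-\theta'|$.

By (17), the expected number of decisions is at most $A$. Hence $\mathbb E\zeta$ is Lipschitz in $\theta$, uniformly over histories. The same holds for $\pi_\theta(z)$ in (13).

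The conditional log-density at $w$ is $l_w=\log\pi_\theta(z)-\log\int\pi_\theta\,d\nu_w$. It is smooth in $\theta$, and the Lipschitz bound gives $|\partial_\theta l_w|\le C$. Since $\sum_wl_w=\theta S-\Lambda(\theta)$,
$$S-\Lambda'(\theta)=\sum_w\partial_\theta l_w.$$
The summands are conditional scores, so they are martingale differences under $\mathbb P_\theta$. Therefore $\operatorname{Var}_\theta S\le CN$. This proves (a).

Part (b) follows from Proposition 1 with $\theta_*=\theta_0$. ∎

### EC.2.6. Proof of Proposition 3

Write $p(q)$ for the tail probability at parameter $q$. Put $h=2\varepsilon/\Delta$, so that $h\le\Delta/(2N)\le1/16$. For $\frac12\le q\le\frac12+h$,
$$\frac{d}{dq}\log p(q)=\frac{\mathbb E_q[S\mid S\ge b]-Nq}{q(1-q)}\ge2\Delta.$$
Hence $p(\frac12+h)/p(\frac12)\ge e^{4\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$. The algorithm therefore yields a test between these two parameters with both error probabilities at most $1/4$.

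One draw carries relative entropy $-\frac12\log(1-4h^2)\le4h^2$. By Wald's identity and data processing, the expected number of draws at $q=\frac12$ is at least $c/h^2\ge c'\Delta^2/\varepsilon^2$.

The standard lower bound for binomial tails gives $1+\log(1/p(\frac12))\le C\Delta^2/N$ for $\sqrt N\le\Delta\le N/8$. Combining the two bounds proves the claim. ∎
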